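\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cFE}{\mathcal{F}_{\mathcal{E}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\vr}{\varrho}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bb}{\boldsymbol{b}}
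\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title[A short proof of convergence rates for granular medium equations]
{A short proof of the convergence rates\\ of forward-backward particle splitting\\ for granular medium equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the granular medium equation
\[\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W\ast\mu))+\Delta\mu\]
with strongly convex $V$ and convex $W$, whose gradients may grow polynomially. Benko, Chlebicka, Endal, and Miasojedow bounded the Wasserstein error of a proximal particle scheme for this equation, uniformly in time. We derive their bounds from a single recursion, obtained by comparing the scheme directly with independent copies of the McKean--Vlasov process. For $N$ particles and time step $\tau$, the argument gives a squared error of order $\tau+N^{-1}$, with no power of $N$ in front of $\tau$ and no condition on the initial entropy.
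\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We give a short proof of the convergence rates found by Benko, Chlebicka, Endal, and Miasojedow \cite[Theorems~1 and~2]{BCEM} for a forward-backward splitting of the equation
\begin{equation}\label{eq:model}
\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W\ast\mu))+\Delta\mu\quad\text{in }\R^d\times(0,\infty)\,,\qquad \mu(0)=\mu_0\,.
\end{equation}
The equation originates in kinetic models of inelastic collisions \cite{BCP} and has two classical descriptions. It governs the law of the McKean--Vlasov process
\begin{equation}\label{eq:mv}
\mathrm{d}Y_t=-b_t\dd t+\sqrt2\dd B_t\,,\qquad b_t:=\nabla V(Y_t)+\big(\nabla W\ast\Law(Y_t)\big)(Y_t)\,,
\end{equation}
where $B$ is a standard Brownian motion. It is also the Wasserstein gradient flow \cite{AGS} of $\cF:=\cF_V+\cF_W+\cFE$, where
\[
\cF_V[\mu]:=\int V\dd\mu\,,\qquad \cF_W[\mu]:=\frac12\iint W(x-y)\dd\mu(x)\dd\mu(y)\,,\qquad \cFE[\mu]:=\int\mu\log\mu\dd x\,,
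\]
and $\cFE[\mu]:=+\infty$ if $\mu$ has no density.

The proof in \cite{BCEM} passes through a system of $N$ interacting diffusions. A propagation of chaos theorem compares that system with \eqref{eq:mv}. Its time discretization is then estimated twice: on bounded time intervals by Bernton's quantitative Trotter formula \cite[Theorem~4.1]{Bernton}, and for large times by discrete variational inequalities in the spirit of \cite{DMM}, tested against the equilibrium. Both estimates need moment bounds for the Markov chain produced by the algorithm, which are proved by induction on the exponent.

We replace all of these steps by one computation. The points returned by the proximal step form a backward Euler scheme, and we compare them directly with $N$ independent copies of \eqref{eq:mv}. When two convexity inequalities are added, the energy of the numerical solution cancels, and the remainder involves the \emph{exact} process only. The one troublesome term in this remainder is the squared drift, which is exactly what the energy of the exact process dissipates. Consequently the quantity
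\[
\text{mean square error}\ +\ 2\tau\times\text{mean energy of the exact process}
\]
obeys a contractive recursion, see \eqref{eq:recursion}. This handles short times, long times, and the mean-field limit together.

The ingredients have a history. Synchronous coupling and the variance computation of Lemma~\ref{lem:consistency} are classical \cite{Sznitman}. They were applied to granular media in \cite{Malrieu,CGM,BCEM}, and \cite{Malrieu} already treats an implicit Euler scheme. The proof of Lemma~\ref{lem:moments} is a shortened form of that of \cite[Theorem~3]{BCEM}. The link between split-step and backward Euler schemes can be found in \cite{HMS}. Adding convexity inequalities to estimate the backward Euler error is the technique of Nochetto, Savar\'e, and Verdi \cite{NSV}. The closest work in method is that of Eisenmann, Kov\'acs, Kruse, and Larsson \cite{EKKL}, who carried this technique over to SDEs. Their remainder involves the numerical solution, and on bounded time intervals they obtain root mean square order $1/4$ in general and $1/2$ for globally Lipschitz gradients. What we add is the exchange of the roles of the exact and numerical solutions, and the resulting recursion.

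Time discretization errors that do not depend on $N$ are known in related settings. Chen and dos Reis \cite{CdR} prove them for the same split-step scheme and more general coefficients, on bounded time intervals and with more initial moments. Liu, Hu, and Gan \cite{LHG} obtain bounds uniform in time when the drift is Lipschitz in the measure. Neither result covers the theorems below.

We work under the assumptions of \cite{BCEM}. A map $f:\R^d\to\R^d$ is \emph{$1$-growth Lipschitz} with constant $L$ if it is $L$-Lipschitz. For $a>1$ it is \emph{$a$-growth Lipschitz} with constant $L$ if
\[
|f(x)-f(y)|\le L\min\{|x-y|,1\}\big(1+|x|^{a-1}+|y|^{a-1}\big)\qquad\text{for all }x,y\in\R^d\,.
\]
\begin{description}
\item[(V)] $V\in C^1(\R^d)$ is $\lambda$-convex with $\lambda>0$ and minimal at $0$. Its gradient is $q_V$-growth Lipschitz with constant $L_V$, where $q_V\ge1$.
\item[(W)] $W\in C^1(\R^d)$ is radial and convex. Its gradient is $q_W$-growth Lipschitz with constant $L_W$, where $q_W\ge1$.
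\end{description}
We normalize $V(0)=W(0)=0$, so that $V,W\ge0$. If $W\equiv0$, we take $q_W=1$ and $L_W=0$. Throughout,
\[
q:=\max\{q_V,q_W\}\,,\qquad
r:=\begin{cases}q_W-1&\text{if }q_W>1\,,\\ 1&\text{if }q_W=1\,,\end{cases}\qquad
p:=\max\{2,\,q_V-1,\,2r\}\,.
\]

\medskip
\noindent{\bf Algorithms.} For $\bx=(x^1,\dots,x^N)\in\R^{dN}$ put
\[
\Psi(\bx):=\sum_{i=1}^NV(x^i)+\frac1{2N}\sum_{i,j=1}^NW(x^i-x^j)\,,\qquad
\prox^\tau_\Psi(\bx):=\argmin_{\by\in\R^{dN}}\Big\{\Psi(\by)+\tfrac1{2\tau}|\by-\bx|^2\Big\}\,.
\]
Algorithm~2 of \cite{BCEM} starts from $\bX_0\sim\mu_0^{\otimes N}$ and iterates
\begin{equation}\label{eq:scheme}
\bX_{k+\frac12}:=\prox^\tau_\Psi(\bX_k)\,,\qquad \bX_{k+1}:=\bX_{k+\frac12}+\bZ_{k+1}\,,
\end{equation}
where the $\bZ_k\sim\mathscr N(0,2\tau\,\mathsf{Id})$ are independent of each other and of $\bX_0$. We write $\vr_k^N$ for the common law of the particles $X_k^i$. The case $W\equiv0$, $N=1$ is Algorithm~1 of \cite{BCEM}, and there we write $\vr_k$.

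\medskip
\noindent{\bf Main result for the local problem.} We begin with $W\equiv0$.

\begin{theo}\label{thm:local}
Assume {\rm(V)} and $W\equiv0$. Let $\mu$ be a gradient flow solution to \eqref{eq:model} with $\mu_0\in\cP_2(\R^d)$. Then for all $0<\tau\le1/\lambda$, $k\ge1$, and $t\in[(k-1)\tau,k\tau]$,
\begin{equation}\label{eq:local-a}
W_2^2(\vr_k,\mu(t))\le c_2\Big(\mathrm e^{-\lambda t}+d^{\frac{q_V+1}2}\tau\Big)\,.
\end{equation}
If moreover $\mu_0\in\cP_{q_V-1}(\R^d)$ and $\cF_V[\mu_0]<\infty$, then
\begin{equation}\label{eq:local-b}
W_2^2(\vr_k,\mu(t))\le c_1d^{\frac{q_V+1}2}\tau\,.
\end{equation}
The constants are given in \eqref{eq:c1c3} and \eqref{eq:c2}.
\end{theo}

Let us compare this with \cite[Theorem~1]{BCEM}.
\begin{enumerate}[{\it (i)}]
\item For $\mu_0\in\cP_2\cap\cP_{q_V-1}$, that theorem asserts \eqref{eq:local-a} with $\mathrm e^{-\lambda t/2}$ in place of $\mathrm e^{-\lambda t}$, and \eqref{eq:local-b} with an extra factor $1+t$.
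\item The condition $\cF_V[\mu_0]<\infty$ is not listed there, but it is implicit. The constant $c_1$ given in \cite{BCEM} contains $\cF[\mu_0]$, so it is finite only if both $\cF_V[\mu_0]$ and the entropy of $\mu_0$ are finite. We do not need the entropy. The condition on $\cF_V$ cannot be dropped: without it, the bound may fail for every finite $c_1$, see Section~\ref{sec:comments}{\it(i)}.
\end{enumerate}

\medskip
\noindent{\bf Main result with nonlocal interactions.} In the general case we prove the following.

\begin{theo}\label{thm:nonlocal}
Assume {\rm(V)} and {\rm(W)}. Let $\mu$ be a gradient flow solution to \eqref{eq:model} with $\mu_0\in\cP_p(\R^d)$ and $\cF_V[\mu_0]<\infty$. Then for all $N\ge1$, $0<\tau\le1/\lambda$, $k\ge1$, and $t\in[(k-1)\tau,k\tau]$,
\begin{equation}\label{eq:nonlocal}
W_2^2(\vr_k^N,\mu(t))\le c_1d^{\frac{q+1}2}\tau+c_3d^{\,r}N^{-1}\,.
\end{equation}
The constants, given in \eqref{eq:c1c3}, are finite and depend only on $\lambda$, $L_V$, $L_W$, $q_V$, $q_W$, the $p$th moment of $\mu_0$, and $\cF_V[\mu_0]+\cF_W[\mu_0]$.
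\end{theo}

This contains \cite[Theorem~2]{BCEM}, which bounds the same quantity by
\begin{equation}\label{eq:old}
\min\Big\{c_1(1+t)(dN)^{\frac{q+1}2}\tau\,,\ c_2\Big(\mathrm e^{-\lambda t/2}+(dN)^{\frac{q+1}2}\tau\Big)\Big\}+c_3d^{\,2(q_W-1)}N^{-1}\,,
\end{equation}
with constants that may depend on $V$, $W$, and $\mu_0$.
\begin{enumerate}[{\it (i)}]
\item The hypothesis there is that $\mu_0$ has a finite moment of order $\max\{2,q_V,2q_W-1\}$, which is at least $p$. It also gives $\cF_V[\mu_0]<\infty$, because $V(x)\le C(1+|x|^{\max\{2,q_V\}})$.
\item With $c_2=c_1$, the first term of \eqref{eq:nonlocal} is at most the minimum in \eqref{eq:old}. If $q_W>1$, then $d^{\,r}\le d^{\,2(q_W-1)}$. If $q_W=1$, the factor $d^{\,r}=d$ becomes part of the constant $c_3(V,W,\mu_0)$ in \eqref{eq:old}. It has to be there, see Section~\ref{sec:comments}{\it(ii)}.
\item For accuracy $\epsilon$ in $W_2$ it suffices to take both $N$ and $1/\tau$ of order $\epsilon^{-2}$, whereas \eqref{eq:old} requires $1/\tau$ of order $\epsilon^{-3-q}$.
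\end{enumerate}

\medskip
\noindent{\bf Organization.} Section~\ref{sec:prelim} fixes the notation and the notion of solution. Section~\ref{sec:meanfield} contains three estimates for the exact process. The recursion and the proofs of both theorems are in Section~\ref{sec:numerical}. Section~\ref{sec:comments} gives the two examples announced above. In the Appendix we check that the two descriptions of \eqref{eq:model} agree.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basics}
We write $\nu(f):=\int f\dd\nu$, and $\cP_a=\cP_a(\R^d)$ for the probability measures with $\nu(|\cdot|^a)<\infty$. The squared Wasserstein distance $W_2^2(\mu,\nu)$ is the minimum of $\Ex|X-Y|^2$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. We abbreviate $\cG:=\cF_V+\cF_W$.

Since $\nabla V(0)=\nabla W(0)=0$, the assumptions give
\begin{equation}\label{eq:basic}
x\cdot\nabla V(x)\ge\lambda|x|^2\,,\qquad \lambda\le L_V\,,\qquad |\nabla W(x)|\le L_W(1+|x|^r)\,.
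\end{equation}
(The second inequality follows from the first on letting $x\to0$.) As $r+1\le p$, the functional $\cF_W$ is finite on $\cP_p$. Note also that $q-1\le p$.

The function $\Psi$ is the sum of a $\lambda$-convex and a convex function, so
\begin{equation}\label{eq:convex}
\nabla\Psi(\bx)\cdot(\by-\bx)\le\Psi(\by)-\Psi(\bx)-\tfrac\lambda2|\by-\bx|^2\,.
\end{equation}
We have $\Psi\ge0=\Psi(0)$. Taking $\by=0$ in \eqref{eq:convex} and using Young's inequality yields
\begin{equation}\label{eq:PL}
\lambda\Psi\le\tfrac12|\nabla\Psi|^2\,.
\end{equation}
The map $\prox_\Psi^\tau$ is the inverse of $\mathsf{Id}+\tau\nabla\Psi$, hence it is $(1+\lambda\tau)^{-1}$-Lipschitz. It commutes with permutations of the particles.

\subsection{On the notion of solution}
A \emph{gradient flow solution} to \eqref{eq:model} is a continuous curve $\mu:[0,\infty)\to(\cP_2,W_2)$ with $\mu(0)=\mu_0$ such that, for every $\sigma\in\cP_2$ with $\cF[\sigma]<\infty$,
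\begin{equation}\label{eq:EVI}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}W_2^2(\mu(t),\sigma)\le\cF[\sigma]-\cF[\mu(t)]-\tfrac\lambda2W_2^2(\mu(t),\sigma)
\end{equation}
in the sense of distributions on $(0,\infty)$. By \cite[Theorem~11.1.4]{AGS} this is the notion used in \cite{BCEM}. We need two known facts.
\begin{description}
\item[(F1)] Any two gradient flow solutions satisfy $W_2(\mu(t),\nu(t))\le\mathrm e^{-\lambda t}W_2(\mu(0),\nu(0))$. See \cite[Theorem~11.1.4]{AGS} or \cite[Section~3.1 and Theorem~3.5]{MS}.
\item[(F2)] Under (V) and (W), for bounded $Y_0$ equation \eqref{eq:mv} has a unique strong solution with $\Ex\sup_{t\le T}|Y_t|^a<\infty$ for all $a,T>0$. See \cite[Theorem~3.5]{Adams}, restated as \cite[Theorem~2.3]{CdR}.
\end{description}
The law of the process in (F2) is a gradient flow solution. In \cite[Section~2.2]{BCEM} this identification is a standing assumption. We prove it in Lemma~\ref{lem:identify}, so that our theorems are not conditional on it.

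\section{Mean-field estimates to handle nonlocal interactions}\label{sec:meanfield}

For $\nu\in\cP_p$ define
\[
R_\nu:=2\max\Big\{1,\ \nu(|\cdot|^p)^{1/p},\ \sqrt{\tfrac{d+p-2}\lambda}\Big\}\,,\qquad
K_\nu:=3d(L_V+L_W)R_\nu^{q-1}\,,\qquad S_\nu:=4L_W^2R_\nu^{2r}\,.
\]
In this section $\nu$ is compactly supported, $Y$ solves \eqref{eq:mv} with $Y_0\sim\nu$, $\nu_t:=\Law(Y_t)$, and $\wt Y$ is an independent copy of $Y$. By (F2), all expectations below are finite and all stochastic integrals are martingales.

\begin{lem}[Moments]\label{lem:moments}
For all $t\ge0$ and $0\le a\le p$ we have $\Ex|Y_t|^a\le R_\nu^a$ and $\Ex|Y_t-\wt Y_t|^a\le R_\nu^a$.
\end{lem}

\begin{proof}
The map $\phi(y):=|y|^{p-2}y$ is monotone, being the gradient of a convex function. By (W), $\nabla W$ is odd and $\nabla W(z)$ is a nonnegative multiple of $z$. Exchanging $Y$ and $\wt Y$, we find
\[
\Ex\big[\phi(Y_t)\cdot\nabla W(Y_t-\wt Y_t)\big]=\tfrac12\Ex\big[\big(\phi(Y_t)-\phi(\wt Y_t)\big)\cdot\nabla W(Y_t-\wt Y_t)\big]\ge0\,.
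\]
Let $m(t):=\Ex|Y_t|^p$. It\^o's formula, \eqref{eq:basic}, and Jensen's inequality now give
\[
m'=p(d+p-2)\Ex|Y_t|^{p-2}-p\,\Ex[\phi(Y_t)\cdot b_t]\le p\big((d+p-2)m^{1-2/p}-\lambda m\big)\,.
\]
Thus $m$ decreases whenever $m^{2/p}>(d+p-2)/\lambda$, and so $m(t)^{1/p}\le R_\nu/2$ for all $t$. The claim follows from the inequalities of Minkowski and Jensen.
\end{proof}

Take $N$ independent copies $(Y^i,b^i,B^i)$ of $(Y,b,B)$ and collect them into $\R^{dN}$-valued processes $\bY,\bb,\bB$. Then $\mathrm d\bY_t=-\bb_t\dd t+\sqrt2\dd\bB_t$. We set
\[
\bxi_t:=\nabla\Psi(\bY_t)-\bb_t\,,\qquad \psi(t):=\Ex\Psi(\bY_t)\,,\qquad M:=NK_\nu+\tfrac12S_\nu\,.
\]

\begin{lem}[Consistency]\label{lem:consistency}
For all $t\ge0$ we have $\Ex|\bxi_t|^2\le S_\nu$.
\end{lem}

\begin{proof}
Condition on $Y^i_t=y$, and put $w:=(\nabla W\ast\nu_t)(y)$ and $v:=(|\nabla W|^2\ast\nu_t)(y)\ge|w|^2$. Since $\partial_{x^i}\Psi(\bx)=\nabla V(x^i)+\frac1N\sum_{j\ne i}\nabla W(x^i-x^j)$, we have
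\[
N\xi^i_t=-w+\sum_{j\ne i}\big(\nabla W(y-Y_t^j)-w\big)\,.
\]
The terms of the sum are independent and centered, so the conditional second moment of $N\xi^i_t$ is $|w|^2+(N-1)(v-|w|^2)\le Nv$. Integrating in $y$, summing over $i$, and using \eqref{eq:basic} and Lemma~\ref{lem:moments}, we get
\[
\Ex|\bxi_t|^2\le\Ex|\nabla W(Y_t-\wt Y_t)|^2\le2L_W^2(1+R_\nu^{2r})\le S_\nu\,.\qedhere
\]
\end{proof}

\begin{lem}[Energy inequality]\label{lem:energy}
For $0\le s\le t$,
\begin{equation}\label{eq:energy}
\psi(t)+\int_s^t\Big(\lambda\psi(u)+\tfrac12\Ex|\bb_u|^2\Big)\dd u\le\psi(s)+M(t-s)\,.
\end{equation}
\end{lem}

\begin{proof}
By (V) and (W), $\nabla\Psi$ is locally Lipschitz and almost everywhere
\[
\Delta\Psi(\bx)\le H(\bx):=dL_V\sum_i\big(1+2|x^i|^{q_V-1}\big)+\frac{dL_W}N\sum_{i\ne j}\big(1+2|x^i-x^j|^{q_W-1}\big)\,.
\]
Lemma~\ref{lem:moments} gives $\Ex H(\bY_u)\le NK_\nu$. Apply It\^o's formula to a mollification of $\Psi$, whose Laplacian is at most the mollification of $H$. Since $\Psi$, $\nabla\Psi$, and $H$ are continuous and grow polynomially, dominated convergence removes the mollifier and leaves
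\[
\psi(t)-\psi(s)\le\int_s^t\Big(NK_\nu-\Ex[\nabla\Psi(\bY_u)\cdot\bb_u]\Big)\dd u\,.
\]
It remains to write $-\nabla\Psi(\bY_u)\cdot\bb_u=\frac12|\bxi_u|^2-\frac12|\nabla\Psi(\bY_u)|^2-\frac12|\bb_u|^2$ and to use Lemma~\ref{lem:consistency} and \eqref{eq:PL}.
\end{proof}

\section{Numerical approximation}\label{sec:numerical}

Fix $0<\tau\le1/\lambda$ and put $t_k:=k\tau$. The following estimate is the core of the paper.

\begin{prop}\label{prop:main}
Let $\nu$ be compactly supported, and let $\bY,\bB$ be as in Section~\ref{sec:meanfield}. Run \eqref{eq:scheme} with $\bX_0=\bY_0$ and $\bZ_{k+1}=\sqrt2(\bB_{t_{k+1}}-\bB_{t_k})$. Then for all $k\ge0$ and $t\in[t_k,t_{k+1}]$,
\[
\frac1N\Ex|\bX_{k+1}-\bY_t|^2\le\delta(\nu):=8\tau\,\cG[\nu]+\frac{14\tau K_\nu}\lambda+\frac{8S_\nu}{\lambda^2N}\,.
\]
\end{prop}

\begin{proof}
Set $\be_k:=\bX_{k+\frac12}-\bY_{t_k}$, which is square integrable because $\prox^\tau_\Psi$ is Lipschitz. For fixed $k$ write $I:=[t_k,t_{k+1}]$, $\bP:=\bX_{k+\frac32}$, and $\bY':=\bY_{t_{k+1}}$, so that $\be_{k+1}=\bP-\bY'$.

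\medskip
\noindent{\bf Step 1. A pathwise inequality.} We have $\bP=\bX_{k+\frac12}+\bZ_{k+1}-\tau\nabla\Psi(\bP)$, so the noise cancels in
\[
\be_{k+1}-\be_k=\int_I\big(\bb_s-\nabla\Psi(\bP)\big)\dd s\,.
\]
Apply \eqref{eq:convex} at $\bP$, and then at $\bY_s$ together with $\bb_s=\nabla\Psi(\bY_s)-\bxi_s$ and Young's inequality:
\begin{align*}
-\nabla\Psi(\bP)\cdot\be_{k+1}&\le\Psi(\bY')-\Psi(\bP)-\tfrac\lambda2|\be_{k+1}|^2\,,\\
\bb_s\cdot(\bP-\bY_s)&\le\Psi(\bP)-\Psi(\bY_s)+\tfrac1{2\lambda}|\bxi_s|^2\,.
\end{align*}
In the sum of these lines $\Psi(\bP)$ cancels. Since $\be_{k+1}=(\bP-\bY_s)+(\bY_s-\bY')$ and $|\be_{k+1}|^2-|\be_k|^2\le2\be_{k+1}\cdot(\be_{k+1}-\be_k)$, we obtain
\begin{equation}\label{eq:pathwise}
(1+\lambda\tau)|\be_{k+1}|^2\le|\be_k|^2+2\int_I\Big(\Psi(\bY')-\Psi(\bY_s)+\bb_s\cdot(\bY_s-\bY')+\tfrac1{2\lambda}|\bxi_s|^2\Big)\dd s\,.
\end{equation}
The integral does not involve the numerical solution.

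\medskip
\noindent{\bf Step 2. The recursion.} By \eqref{eq:energy}, $\psi(t_{k+1})-\psi(s)\le M(t_{k+1}-s)$ for $s\in I$. Hence
\begin{equation}\label{eq:almost-monotone}
2\int_I\big(\psi(t_{k+1})-\psi(s)\big)\dd s\le M\tau^2\,.
\end{equation}
The increment $\bB_{t_{k+1}}-\bB_s$ is centered and independent of $\bb_s$, so
\[
2\,\Ex\int_I\bb_s\cdot(\bY_s-\bY')\dd s=2\,\Ex\int_I\int_s^{t_{k+1}}\bb_s\cdot\bb_u\dd u\dd s=\Ex\Big|\int_I\bb_s\dd s\Big|^2\le D_k:=\tau\int_I\Ex|\bb_s|^2\dd s\,.
\]
Taking expectations in \eqref{eq:pathwise} and using Lemma~\ref{lem:consistency}, we get
\[
(1+\lambda\tau)\,\Ex|\be_{k+1}|^2\le\Ex|\be_k|^2+D_k+M\tau^2+\tfrac\tau\lambda S_\nu\,.
\]
Next, multiply \eqref{eq:energy} on $I$ by $2\tau$, and bound $\int_I\psi$ from below by \eqref{eq:almost-monotone}. As $\lambda\tau\le1$, this gives
\begin{equation}\label{eq:energy-step}
(1+\lambda\tau)\,2\tau\psi(t_{k+1})\le2\tau\psi(t_k)-D_k+3M\tau^2\,.
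\end{equation}
In the sum of the last two inequalities $D_k$ cancels. Thus $a_k:=\Ex|\be_k|^2+2\tau\psi(t_k)$ satisfies
\begin{equation}\label{eq:recursion}
(1+\lambda\tau)\,a_{k+1}\le a_k+4M\tau^2+\tfrac\tau\lambda S_\nu\,.
\end{equation}
Using $\bY_0$ as a competitor in the definition of $\prox^\tau_\Psi(\bY_0)$ gives $|\be_0|^2\le2\tau\Psi(\bY_0)$, so $a_0\le4\tau\psi(0)$. By induction,
\begin{equation}\label{eq:ak}
a_k\le4\tau\psi(0)+\frac{4M\tau}\lambda+\frac{S_\nu}{\lambda^2}\qquad\text{for all }k\ge0\,.
\end{equation}

\medskip
\noindent{\bf Step 3. Intermediate times.} For $t\in I$,
\[
\bX_{k+1}-\bY_t=\be_k+\int_{t_k}^t\bb_s\dd s+\sqrt2\,(\bB_{t_{k+1}}-\bB_t)\,,
\]
and the last term is centered and independent of the first two. By \eqref{eq:energy}, $D_k\le2\tau\psi(t_k)+2M\tau^2$. Therefore
\[
\Ex|\bX_{k+1}-\bY_t|^2\le2\Ex|\be_k|^2+2D_k+2dN\tau\le2a_k+4M\tau^2+2dN\tau\,.
\]
By \eqref{eq:ak} and $\lambda\tau\le1$, this is at most $8\tau\psi(0)+12M\tau/\lambda+2S_\nu/\lambda^2+2dN\tau$. To finish, insert $M=NK_\nu+\frac12S_\nu$, and note that $\psi(0)\le N\cG[\nu]$ and, by \eqref{eq:basic}, $d\le K_\nu/\lambda$.
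\end{proof}

General initial data are reached by contraction.

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:nonlocal}]
Let $\mu_0\in\cP_2$, $k\ge1$, and $t\in[t_{k-1},t_k]$. Let $\nu$ be compactly supported, and let $\vr_k^{N,\nu}$ be the law of one particle in \eqref{eq:scheme} started from $\nu^{\otimes N}$. The pairs $(X^i_k,Y^i_t)$ in Proposition~\ref{prop:main} all have the same law, so
\[
W_2^2(\vr_k^{N,\nu},\nu_t)\le\delta(\nu)\,.
\]
Now run \eqref{eq:scheme} twice with the same noise, starting from $N$ independent copies of an optimal coupling of $\mu_0$ and $\nu$. The Lipschitz bound for $\prox_\Psi^\tau$ and the same symmetry give
\[
W_2(\vr_k^N,\vr_k^{N,\nu})\le(1+\lambda\tau)^{-k}W_2(\mu_0,\nu)\le\mathrm e^{-\lambda t/2}W_2(\mu_0,\nu)\,,
\]
because $1+x\ge\mathrm e^{x/2}$ on $[0,1]$. By (F1) and Lemma~\ref{lem:identify}, $W_2(\nu_t,\mu(t))\le\mathrm e^{-\lambda t}W_2(\mu_0,\nu)$. Altogether,
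\begin{equation}\label{eq:master}
W_2(\vr_k^N,\mu(t))\le2\mathrm e^{-\lambda t/2}W_2(\mu_0,\nu)+\sqrt{\delta(\nu)}\,.
\end{equation}
To display the dimension, observe that $R_\nu\le\kappa_\nu\sqrt d$ with $\kappa_\nu:=2\max\{1,\nu(|\cdot|^p)^{1/p},\sqrt{(p-1)/\lambda}\}$.

Under the assumptions of Theorem~\ref{thm:nonlocal}, take for $\nu$ the measure $\mu_0$ conditioned on $\{|x|\le n\}$, and let $n\to\infty$. By monotone convergence $\nu(f)\to\mu_0(f)$ for every Borel $f\ge0$, and likewise $\cF_W[\nu]\to\cF_W[\mu_0]$. Hence $W_2(\mu_0,\nu)\to0$ and $\delta(\nu)\to\delta(\mu_0)$, where $\delta(\mu_0)$ is defined by the same formula. So \eqref{eq:master} gives $W_2^2(\vr_k^N,\mu(t))\le\delta(\mu_0)$. This implies \eqref{eq:nonlocal} with
\begin{equation}\label{eq:c1c3}
c_1=8\,\cG[\mu_0]+\frac{42(L_V+L_W)}\lambda\,\kappa_{\mu_0}^{q-1}\,,\qquad c_3=\frac{32L_W^2}{\lambda^2}\,\kappa_{\mu_0}^{2r}\,.
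\end{equation}

If $W\equiv0$, then $q=q_V$, $p=\max\{2,q_V-1\}$, and $c_3=0$, which gives \eqref{eq:local-b}. Finally, take $\nu$ in \eqref{eq:master} to be the Dirac mass $\delta_0$ at the origin and square both sides. This gives \eqref{eq:local-a} for every $\mu_0\in\cP_2$, with
\begin{equation}\label{eq:c2}
c_2=\max\Big\{8\mu_0(|\cdot|^2)\,,\ \frac{84L_V}\lambda\,\kappa_{\delta_0}^{q_V-1}\Big\}\,.
\end{equation}
Both theorems are proved.
\end{proof}

\section{Comments on the assumptions}\label{sec:comments}

The following examples justify the comments made after the main theorems. They are not used in the proofs.

\begin{enumerate}[{\it (i)}]
\item \emph{The condition $\cF_V[\mu_0]<\infty$ cannot be omitted in \eqref{eq:local-b}.} Let $d=1$, $W\equiv0$, and $V(x)=x^4/4+x^2/2$, so that $q_V=4$. Let $\mu_0([x,\infty))=x^{-7/2}$ for $x\ge1$. Then $\mu_0\in\cP_3$. Take $\tau\le1$ and put $\ell:=\tau^{-1/2}$.

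The map $\prox_V^\tau$ is the inverse of the increasing map $y\mapsto y+\tau(y^3+y)$. For $a>0$ it therefore sends $[(a^3+2a)\ell,\infty)$ into $[a\ell,\infty)$. Using $a=12$ and then $a=2$, we see that $X_2\ge2\ell$ on the event $\{X_0\ge1752\,\ell,\ Z_1\ge0,\ Z_2\ge0\}$. Thus $\vr_2([2\ell,\infty))\ge c\tau^{7/4}$ with an absolute constant $c>0$.

Now let $Y$ solve \eqref{eq:mv} with any bounded initial value, and let $\beta:=\sqrt2\sup_{s\le2\tau}|B_s|$. On $[0,2\tau]$ the function $z_t:=Y_t-\sqrt2B_t-\beta$ is at most $Y_t$, so $z'\le-z^3$ wherever $z>0$. Hence $z_t\le(2t)^{-1/2}$ and $Y_{2\tau}\le\ell/2+2\beta$. Doob's inequality gives $\Ex\beta^2\le16\tau$, whence $\mathbb P(Y_{2\tau}>\ell)\le256\tau^2$. Approximating $\mu_0$ by compactly supported measures and using (F1), we get $\mu(2\tau)((\ell,\infty))\le256\tau^2$.

Every coupling of $\vr_2$ and $\mu(2\tau)$ must therefore move mass at least $c\tau^{7/4}-256\tau^2$ over a distance at least $\ell$. So $W_2^2(\vr_2,\mu(2\tau))\ge c\tau^{3/4}-256\tau$, which is not $\mathcal O(\tau)$ as $\tau\to0$.

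\smallskip
\item \emph{For $q_W=1$ the factor $d$ in the last term of \eqref{eq:nonlocal} is necessary.} Let $V=W=\frac12|\cdot|^2$, $\mu_0=\delta_0$, and $N=1$. Then $\mu(t)=\mathscr N\big(0,\frac12(1-\mathrm e^{-4t})\mathsf{Id}\big)$, while $\vr_k^1\to\mathscr N\big(0,(1-\mathrm e^{-2t})\mathsf{Id}\big)$ as $\tau\to0$ with $k\tau=t$. For fixed $t>0$, the squared distance between these Gaussian measures is a positive multiple of $d$.
\end{enumerate}

\section*{Appendix}
\renewcommand\thesection{\Alph{section}}
\setcounter{section}{1}
\setcounter{lem}{0}

Let $g_h:=\mathscr N(0,2h\,\mathsf{Id})$. We use two standard properties of the entropy. It is lower semicontinuous on $(\cP_2,W_2)$, with values in $(-\infty,+\infty]$. Its gradient flow is the heat flow, so for $\eta,\sigma\in\cP_2$ with $\cFE[\sigma]<\infty$ and $h>0$,
\begin{equation}\label{eq:heat}
\tfrac12W_2^2(\eta\ast g_h,\sigma)\le\tfrac12W_2^2(\eta,\sigma)+h\big(\cFE[\sigma]-\cFE[\eta\ast g_h]\big)\,.
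\end{equation}
See \cite[Chapters~9 and~11]{AGS} and \cite[Lemma~5]{DMM}.

\begin{lem}\label{lem:identify}
Let $Y$ be the process in {\rm(F2)}. Then $\nu_t=\Law(Y_t)$ is a gradient flow solution to \eqref{eq:model}.
\end{lem}

\begin{proof}
By (F2) and dominated convergence, $t\mapsto Y_t$ and $t\mapsto b_t$ are continuous in $L^2$. Fix $t\ge0$ and put $\eta_h:=\Law(Y_t-hb_t)$. As $h\downarrow0$,
\[
Y_{t+h}=Y_t-hb_t+\sqrt2(B_{t+h}-B_t)+o(h)\quad\text{in }L^2\,,
\]
so $W_2(\nu_{t+h},\eta_h\ast g_h)=o(h)$. Let $\sigma\in\cP_2$ with $\cF[\sigma]<\infty$, and let $Q\sim\sigma$ be optimally coupled with $Y_t$. By \eqref{eq:heat},
\[
\tfrac12W_2^2(\nu_{t+h},\sigma)\le\tfrac12\Ex|Y_t-hb_t-Q|^2+h\big(\cFE[\sigma]-\cFE[\eta_h\ast g_h]\big)+o(h)\,.
\]
Expanding the square and using lower semicontinuity, we bound the upper right derivative:
\[
\tfrac12\tfrac{\mathrm d^+}{\mathrm dt}W_2^2(\nu_t,\sigma)\le\Ex[b_t\cdot(Q-Y_t)]+\cFE[\sigma]-\cFE[\nu_t]\,.
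\]
Let $(\wt Y_t,\wt Q)$ be an independent copy of $(Y_t,Q)$. Since $\nabla W$ is odd, $V$ is $\lambda$-convex, and $W$ is convex,
\begin{align*}
\Ex[b_t\cdot(Q-Y_t)]&=\Ex\big[\nabla V(Y_t)\cdot(Q-Y_t)\big]+\tfrac12\Ex\big[\nabla W(Y_t-\wt Y_t)\cdot\big((Q-\wt Q)-(Y_t-\wt Y_t)\big)\big]\\
&\le\cG[\sigma]-\cG[\nu_t]-\tfrac\lambda2W_2^2(\nu_t,\sigma)\,.
\end{align*}
Hence \eqref{eq:EVI} holds at every $t$ for the upper right derivative. Its right-hand side is upper semicontinuous in $t$ with values in $[-\infty,\infty)$, so on compact intervals it is a decreasing limit of continuous functions. As $t\mapsto W_2^2(\nu_t,\sigma)$ is continuous, the inequality can be integrated over any such interval. This proves \eqref{eq:EVI} in the sense of distributions.
\end{proof}

\end{document}
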